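# ABCPS: Kernel ABC Is Universal for Differentially Private Sufficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the statistical models in which differential privacy (DP) costs no information. A release computed from $N$ i.i.d. records is asymptotically sufficient if the records can be regenerated from it without knowing their distribution. It then gives the non-private posterior under every prior. We prove that if any DP mechanism has this property, then the model is locally an exponential family of a bounded kernel, with natural parameters that are small compared with the privacy parameter. Conversely, in every totally bounded model of this kind, noisy kernel mean embeddings followed by approximate Bayesian computation (ABC) produce a private synthetic dataset of size $N$. Asymptotically, this dataset has the law of a real sample and the posterior of the observed one. The two directions match up to a factor $O(\sqrt{\log N})$ in the privacy parameter, with no assumption of smoothness, finite dimension or common support. We deduce an $N^{-1/4}$ barrier valid in all models and a Lindeberg criterion for finite-dimensional simulators, and we show that estimation rates alone cannot decide the question.

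## 1 Introduction

Approximate Bayesian computation (ABC) infers the parameters of a simulator by keeping the prior draws whose pseudo-data resemble the observations. Resemblance is measured through a summary, so ABC can reach the true posterior only if the summary is sufficient. The maximum mean discrepancy (MMD) was brought into ABC to avoid losing information at this step [21].

When the observations are sensitive, the comparison must also be private. The ABCDP algorithm of Park, Vinaroz and Jitkrittum [22] privatizes it with the sparse vector technique. Its privacy loss grows linearly with the number of accepted samples, and its error is measured against non-private ABC at a fixed tolerance. Two questions remain. For which simulators can a private release return the *exact* posterior, from which any number of samples can then be drawn? When some private mechanism can do this, is a kernel distance enough?

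The classical Pitman–Koopman–Darmois theorem [16] says that, under regularity conditions, only exponential families have sufficient statistics of bounded dimension. We answer both questions with an analogous theorem, in which privacy replaces bounded dimension and a bounded kernel replaces the finite list of features. Our contributions are as follows.

1. We show that **privacy and sufficiency together force kernel structure**. From the output of an arbitrary DP mechanism that is nearly sufficient, we construct a bounded-kernel exponential family that nearly contains the true distribution (Theorem 4.3). The bound is non-asymptotic and its constant is universal.

2. We show that **this structure is enough**, even if it can only be located by a non-private estimator. Our algorithm *ABCPS* (ABC with Private Sufficiency) accesses the data only through noisy kernel mean embeddings. Together, the two results characterize private sufficiency by a condition that involves no private mechanism (Theorem 4.1).

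3. We apply the characterization. Private sufficiency at level $\epsilon$ requires that the distribution be estimable with squared Hellinger error $o(\epsilon/\sqrt N)$. In finite-dimensional models, our condition reduces to a Lindeberg condition. It can fail in models with nearly parametric estimation rates.

## 2 Background

Records lie in a standard Borel space $\mathcal X$. We write $\mathrm{TV}$ for total variation and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Thus $H^2/2\le \mathrm{TV}\le H$ and $H^2(P^n,Q^n)\le nH^2(P,Q)$. The symbol $\lesssim$ hides universal constants.

### 2.1 Approximate Bayesian Computation

Rejection ABC draws $\theta$ from a prior $\pi$, simulates $Y\sim P_\theta^N$, and accepts with a probability that decreases with the distance from $Y$ to the observations $X$.

**Maximum Mean Discrepancy.** Let $k(x,y)=\langle\phi(x),\phi(y)\rangle$ be a kernel with $\|\phi\|\le1$, and put $S(X)=\sum_i\phi(x_i)$. The empirical MMD between $X$ and $Y$ is $\|S(X)-S(Y)\|/N$. Given a base distribution $\mu$, the same kernel defines a *kernel exponential family* [8]:
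$$\mu_a(dx)\propto e^{\langle a,\phi(x)\rangle}\mu(dx).$$

### 2.2 Differential Privacy

Two laws $\nu,\nu'$ are $(\epsilon,\delta)$-*close* if $\nu(A)\le e^\epsilon\nu'(A)+\delta$ for all events $A$, and likewise with their roles exchanged. A mechanism is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-close on any two datasets that differ in one record. It is $g$-*Gaussian DP* ($g$-GDP) if these laws are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(g,1)$.

We use three standard facts [10]. Adding $\mathcal N(0,\sigma^2I)$ to $S(X)$ is $(2/\sigma)$-GDP. Squared GDP parameters add under adaptive composition. Finally, $g$-GDP implies $(g^2/2+g\sqrt{2\log(1/\delta)},\,\delta)$-DP.

### 2.3 Approximate Sufficiency

Let $O$ be the output of a mechanism on $X\sim P^N$, and let $R$ be a Markov kernel from outputs to datasets. Put
$$\eta_P=\mathrm{TV}\big(\mathrm{law}_P(O,X),\ \mathrm{law}_P(O)\otimes R\big).\tag{1}$$
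Following Le Cam [18], we call $O$ $\eta$-*sufficient* for a model $\mathcal P$ if a single $R$ gives $\eta_P\le\eta$ for all $P\in\mathcal P$.

We call a synthetic dataset $Y\in\mathcal X^N$ an $\eta$-*faithful copy* if a single $R$ gives
$$\mathrm{TV}\big(\mathrm{law}_P(Y,X),\ P^N\otimes R\big)\le\eta\quad\text{for all }P\in\mathcal P.$$
Such a copy is $2\eta$-sufficient, and its law is within $\eta$ of $P^N$.

**Proposition 2.1.** *Fix any prior, and let $\Pi(x)$ be the posterior given the dataset $x$. If $O$ is $\eta$-sufficient, then $\mathbb E\,\mathrm{TV}(\Pi(X),\pi(\cdot\mid O))\le2\eta$. If $Y$ is an $\eta$-faithful copy, then $\mathbb E\,\mathrm{TV}(\Pi(X),\Pi(Y))\le2\eta$.*

Supplementary Sec. A contains the proof. We say *asymptotically* sufficient, or faithful, when $\eta\to0$ as $N\to\infty$.

## 3 Problem formulation

A *data owner* holds $X\sim P^N$. A *modeler* knows the model $\mathcal P=\{P_\theta\}$ that contains $P$. We assume throughout that $\mathcal P$ is separable in total variation, as every dominated model is. There are two kinds of step.

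1. *Private step:* the owner releases a randomized function of $X$.
2. *Non-private step:* the modeler simulates and computes from earlier releases. Everything in this step may be public.

Privacy must hold for all datasets, whether or not they come from the model. We ask when the releases can be asymptotically sufficient. Computation is not restricted.

## 4 ABCPS

A *chart* $C=(\mu,\phi)$ consists of a distribution $\mu$ and a measurable map $\phi:\mathcal X\to\mathbb R^D$ with $\|\phi\|\le1$. The dimension $D$ is finite but unrestricted. For $\sigma\ge1$, the cost of describing $P$ in the chart is
$$\ell_{n,\sigma}(P,C)=\min\Big\{1,\ \min_{a}\big[nH^2(P,\mu_a)+\sigma^2\|a\|^2\big]\Big\}.$$
A small cost means that $n$ records cannot distinguish $P$ from a member of the family with $\|a\|\ll1/\sigma$.

A sequence $\sigma_n\ge1$ is *admissible* if, for some $\kappa<1/2$ and all large $n$, $\sigma_n$ is nondecreasing and $\sigma_n/n^\kappa$ is nonincreasing.

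**Definition.** The model is *locally kernel-exponential at level* $(\sigma_n)$, written $\mathrm{LKE}(\sigma)$, if there are chart-valued estimators $\hat C_n$, **not required to be private**, such that
$$\sup_{P\in\mathcal P}\ \mathbb E_{X\sim P^n}\,\ell_{n,\sigma_n}\big(P,\hat C_n(X)\big)\to0 .$$

**Theorem 4.1 (Characterization of private sufficiency).** *Let $\mathcal P$ be totally bounded in total variation and let $(\sigma_N)$ be admissible. Consider the following statements.*

*(a) There are asymptotically sufficient $(1/\sigma_N,\,N^{-3})$-DP mechanisms.*

*(b) The model is $\mathrm{LKE}(\sigma)$.*

*(c) There are asymptotically faithful copies that are $(1/\sigma_N)$-GDP.*

*Then (a) implies (b), and (b) implies (c), with the copies produced by Algorithm 2. Moreover, (c) at level $3\sigma_N\sqrt{\log N}$ implies (a) at level $\sigma_N$.*

In particular, along $\sigma_N=N^\kappa$ the three statements have the same critical exponent. Whenever any mechanism attains (a), kernel ABC attains (c). The proof, in Supplementary Sec. D, has the three parts described next.

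### 4.1 Effect of noise added to a kernel embedding

> **Algorithm 1** Kernel step
>
> **Require:** records $X\in\mathcal X^n$, chart $(\mu,\phi)$, noise level $\sigma$.
>
> 1. The owner releases $O=S(X)+\sigma G$, where $G\sim\mathcal N(0,I)$.
> 2. The modeler draws $Y\sim\mu^n$ and accepts it with probability $\exp(-\|O-S(Y)\|^2/2\sigma^2)$, repeating until acceptance.
> 3. Output the accepted $Y$.

**Theorem 4.2.** *Algorithm 1 is $(2/\sigma)$-GDP. Let $R(\cdot\mid O)$ be the law of the accepted dataset, and put $\ell=\ell_{n,\sigma}(P,C)$. If $X\sim P^n$, then for some law $Q$,*
$$\mathrm{TV}\big(\mathrm{law}(O,X),\,Q\otimes R\big)\le2\sqrt\ell,\qquad \mathrm{TV}\big(\mathrm{law}(X,Y),\,\mathrm{law}(Y,X)\big)\le4\sqrt\ell .$$

The proof is in Supplementary Sec. B. The modeler can also propose $\theta\sim\pi$ and $Y\sim P_\theta^n$ in line 2. The accepted parameters are then exact draws from $\pi(\cdot\mid O)$ [14, 24], and their number does not affect privacy.

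### 4.2 Privacy forces a kernel exponential family

**Theorem 4.3.** *Let $N\ge2$ and $0<\epsilon\le1$. Let $O$ be the output of any $(\epsilon,\delta)$-DP mechanism, and let $R$ be any kernel in (1). There is a map $o\mapsto C(o)$ from outputs to charts such that, for every $P\in\mathcal P$,*
$$\mathbb E_P\,\ell_{N,1/\epsilon}\big(P,C(O)\big)\ \lesssim\ \eta_P+N\sqrt{\delta/\epsilon}+1/N .$$

The proof is in Supplementary Sec. C. The feature of a point $x$ records how fixing one record at $x$ changes the conditional law of the other records given $O$. Privacy makes this feature small. Sufficiency makes the log-likelihood ratios nearly constant given $O$, so the contribution of one record must be either negligible or cancelled by the others. The cancelled part can be read off from the feature.

The theorem also applies to a single prior $\pi$. If $R$ is the Bayesian conditional law of $X$ given $O$, then $\int\eta_{P_\theta}\,\pi(d\theta)=\mathbb E\,\mathrm{TV}(\Pi(X),\pi(\cdot\mid O))$. Hence any posterior that can be released privately concentrates near a bounded-kernel exponential family.

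### 4.3 Finding the chart privately

The estimator $\hat C_n$ may be arbitrarily sensitive, so we run it only on synthetic data. A synthetic sample of size $n$ gives a chart, and that chart lets Algorithm 1 produce a larger synthetic sample. Errors would accumulate over the resulting $O(\log N)$ levels. We prevent this by merging three independent charts at each level.

> **Algorithm 2** ABCPS
>
> **Require:** records $X$, chart estimators $\hat C_n$, noise levels $(\sigma_n)$.
>
> 1. Split $X$ into $X^{(1)}$ and $X^{(2)}$, of sizes $\lceil N/2\rceil$ and $\lfloor N/2\rfloor$.
> 2. Run the recursion of Supplementary Sec. D on $X^{(2)}$ to obtain a chart $C$.
> 3. Obtain $Y^{(1)}$ from Algorithm 1 on $X^{(1)}$, with chart $C$ and noise $3\sigma_N$.
> 4. Obtain $Y^{(2)}$ from Algorithm 1 on $X^{(2)}$, with chart $\hat C_{\lceil N/2\rceil}(Y^{(1)})$ and noise $3\sigma_N$.
> 5. Output $Y=(Y^{(1)},Y^{(2)})$.

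## 5 Related Work

Noisy sufficient statistics of finite-dimensional exponential families are studied in [1, 5, 13]. Smith [23] constructs efficient private estimators under asymptotic normality. Awan and Cai [2] use such estimators to build synthetic data in regular parametric models, and give evidence that its joint law converges to the true one. These works are the closest to ours. They assume a structure and derive guarantees from it, whereas Theorem 4.1 identifies the structure that is necessary. We know of no earlier characterization for general models.

Private kernel embeddings appear in [3, 15]. The exactness of ABC for the posterior given *noisy* data is due to Wilkinson [24], and to Gong [14] in the private setting. The calculation behind Theorem 4.2 is a version of the perturbation argument for approximate co-sufficient sampling of Barber and Janson [4]. The main new steps here are Theorem 4.3 and the private recovery of the chart. The latter adapts the classical idea of error reduction by recursive majority.

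Hilbert-space factorizations also govern private linear queries [11] and unbiased private mean estimation [20]. There the queries are fixed in advance, while here the relevant likelihood ratios depend on the output and may be unbounded. Clipped likelihood ratios, used for Corollary 6.2, underlie the optimal private tests of [7].

## 6 Examples

Throughout this section $(\sigma_n)$ is admissible. The proofs are in Supplementary Sec. E.

### 6.1 A Fourth-Root Barrier

**Corollary 6.1.** *If statement (a) or (b) of Theorem 4.1 holds, then there are estimators with*
$$H^2(\hat P_N,P)=o_P\big(1/(\sigma_N\sqrt N)\big)\quad\text{uniformly over }\mathcal P.$$

At $\epsilon=1$, private sufficiency therefore requires Hellinger error $o(N^{-1/4})$. A non-private minimax lower bound of that order, in probability, rules out every mechanism in (a).

### 6.2 Finite-Dimensional Simulators

Call $\mathcal P$ *doubling* if every Hellinger ball in it is covered by a fixed number of balls of half the radius. No differentiability is required.

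**Corollary 6.2.** *A doubling model is $\mathrm{LKE}(\sigma)$ if and only if, for all $r,\gamma>0$,*
$$\sup_{P,P'\in\mathcal P:\ nH^2(P,P')\le r}\ n\int_{|\log(p'/p)|>\gamma/\sigma_n}\big(\sqrt{p'}-\sqrt p\big)^2\ \to\ 0 .\tag{2}$$

Condition (2) is a Lindeberg condition: the information that separates nearby distributions must come from records that individually carry little evidence. It fails at every level for $\mathrm{Uniform}[0,\theta]$, $\theta\in[1,2]$.

### 6.3 A Hidden Periodicity

For $\alpha>0$, let $\mathcal P_\alpha$ consist of the densities $1+u\cos(2\pi jx)$ on $[0,1]$, with integer $j\ge1$ and $|u|\le j^{-\alpha}/2$. This model is totally bounded.

**Proposition 6.3.** *For every $\alpha$, the density can be estimated in sup norm at rate $\sqrt{\log n/n}$. Put $\kappa_\alpha=\frac12-\frac1{4\alpha}$. The model is $\mathrm{LKE}(\sigma)$ if $\sigma_n\sqrt{\log n}=o(n^{\kappa_\alpha})$, and only if $\sigma_n=o(n^{\kappa_\alpha})$.*

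For $\alpha\le1/2$, no $(1,N^{-3})$-DP release is asymptotically sufficient, despite the nearly parametric rate. For $\alpha>1/2$, the critical exponent takes every value in $(0,1/2)$.

## 7 Summary and Discussion

We showed that private sufficiency is governed by local bounded-kernel exponential structure, and that kernel ABC attains it whenever this structure is present. The modeler can then apply any non-private analysis to the synthetic data, under any prior.

The result has three limitations. It leaves a factor $\sqrt{\log N}$ between the two notions of privacy. Its necessary condition covers pure DP, but its construction is Gaussian, so an exact criterion for pure DP remains open. It is also information-theoretic: charts may be hard to compute, and acceptance probabilities may be very small.

---

# Supplementary

We use three elementary facts.

First, if a nonzero vector is within $d$ of a unit vector, its normalization is within $2d$ of that unit vector. Write $Q^f\propto e^fQ$. Applying this fact to square roots of densities gives
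$$H(Q^f,Q'^{f'})\lesssim H(Q,Q')+\|f-f'\|_{L^2(Q)}\qquad\text{whenever }|f|,|f'|\le2.\tag{3}$$

Second, $|\ell_{n,\sigma}(P,C)-\ell_{n,\sigma}(P',C)|\le3nH(P,P')$ for every chart.

Third, under $\mathrm{LKE}(\sigma)$, Markov's inequality gives positive numbers $\tau_n\downarrow0$ with
$$\sup_P\ \mathbb P\big(\ell_{n,\sigma_n}(P,\hat C_n)\ge\tau_n\big)\le\tau_n.\tag{4}$$

## A PROOF OF PROPOSITION 2.1

Compare the true law of $(\theta,O,X)$ with the law in which $X$ is redrawn from $R(\cdot\mid O)$. They are within $\eta$. The conditional law of $\theta$ given $(O,X)$ is $\Pi(X)$ under the first and $\pi(\cdot\mid O)$ under the second. When two joint laws are within $\eta$, their conditional laws are within $2\eta$ on average.

For a faithful copy, compare instead with the law in which $Y\sim P_\theta^N$ and $X\sim R(\cdot\mid Y)$. ∎

## B PROOF OF THEOREM 4.2

Privacy holds because $S$ has sensitivity at most $2$. Assume $\ell<1$, and let $a$ attain the minimum. Let $J_a$ be the law of $(O,X)$ when $X\sim\mu_a^n$ and $O=S(X)+\sigma^2a+\sigma G$. Its density with respect to $do\,\mu^n(dx)$ is proportional to
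$$\exp\Big(\langle a,S(x)\rangle-\frac{\|o-S(x)-\sigma^2a\|^2}{2\sigma^2}\Big)\ \propto\ e^{\langle a,o\rangle}\exp\Big(-\frac{\|o-S(x)\|^2}{2\sigma^2}\Big).$$
Hence $J_a=Q\otimes R$ for some $Q$. The true law is within $\sqrt n\,H(P,\mu_a)+\sigma\|a\|/2\le2\sqrt\ell$ of $J_a$.

Under $J_a$, the datasets $X$ and $Y$ are conditionally i.i.d. given $O$, so their joint law is symmetric. The triangle inequality gives the second bound. ∎

## C PROOF OF THEOREM 4.3

We first treat one fixed output. Let $\lambda$ be a distribution on $\mathcal X$ and let $\Lambda$ be an exchangeable law on $\mathcal X^N$. For a distribution $P=p\lambda$, with a fixed finite version of $p$, define
$$\nu^P\propto\prod_{i=1}^Np(x_i)\,\Lambda$$
whenever the normalizer is positive and finite. Write a dataset as $(x,z)$, where $x$ is its first record, and let the subscript $Z$ denote the marginal law of $z$. Call $\nu^P$ $\gamma$-*stable* if it is $(\epsilon,\gamma)$-close to $P\otimes\nu^P_Z$.

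**Lemma C.1.** *For each $\mu=q\lambda$ with $\nu^\mu$ defined, there is a chart $C=(\mu,\phi)$, depending only on $\Lambda,\lambda,q,\epsilon$, with the following property. Whenever $\nu^\mu$ and $\nu^P$ are both $\gamma$-stable,*
$$\ell_{N,1/\epsilon}(P,C)\lesssim t:=H^2(\nu^P,\nu^\mu)+N\sqrt{\gamma/\epsilon}.$$

*Proof.* We may assume that $t$ is positive and smaller than a suitable universal constant. Put $\nu=\nu^\mu$ and $\tilde\nu=\mu\otimes\nu_Z$.

**Step 1: the chart.** Let $\varrho\in[0,\infty]$ be the ratio of the densities of $\nu$ and $\tilde\nu$ with respect to their sum. Let $B=\{|\log\varrho|>2\epsilon\}$.

On $B_+=\{\varrho>e^{2\epsilon}\}$, stability gives $\nu(B_+)\le e^{-\epsilon}\nu(B_+)+\gamma$. Hence $\tilde\nu(B_+)\le\nu(B_+)\le2\gamma/\epsilon$. The other part of $B$ is symmetric, so
$$\beta:=(\nu+\tilde\nu)(B)\le8\gamma/\epsilon,\qquad\sqrt\beta\le3t/N.$$

Let $w=\varrho$ off $B$ and $w=1$ on $B$. Working in $L^2(\nu_Z)$, define
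$$\psi(x)=w(x,\cdot)-1,\qquad m(x)=1+\langle1,\psi(x)\rangle,\qquad\xi(x)=\psi(x)/m(x).$$
For every $x$ we have $\|\psi(x)\|\le(e^2-1)\epsilon$, $m(x)\in[e^{-2},e^2]$ and $\|\xi(x)\|\le50\epsilon$. Set
$$\phi_\infty(x)=\bigoplus_{j\ge1}\Big(\frac{\xi(x)}{100\epsilon}\Big)^{\otimes j},$$
which has norm at most $1$. Let $\phi$ be a finite-rank orthogonal projection of $\phi_\infty$ with $\int\|\phi_\infty-\phi\|^2d\mu\le1/N$. This construction involves neither $P$ nor $\gamma$.

**Step 2: a variance inequality.** Let $|f|\le1$ and $\int f\,d\mu=0$, and write $\|f\|$ for the $L^2(\mu)$ norm. Put
$$\Psi f=\int f\psi\,d\mu,\qquad T(z)=\sum_{i\ge2}f(x_i),$$
$$V=\|f(x)+T(z)\|_{L^2(\nu)},\qquad W=e\sqrt N\|f\|+N\sqrt\beta .$$
By exchangeability, $V^2=N\int f(f+T)\,d\nu$. Replacing $\nu$ by $w\tilde\nu$ changes the right side by at most $N^2\beta$. Since $f$ has mean zero,
$$V^2\le e^2N\|f\|^2+N\langle\Psi f,T\rangle+N^2\beta .$$
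Also $\|T\|\le V+\|f(x)\|_{L^2(\nu)}\le V+W$. Therefore $V^2\le W^2+N\|\Psi f\|(V+W)$, which gives
$$V/N\le\|\Psi f\|+e\|f\|/\sqrt N+\sqrt\beta.\tag{5}$$

**Step 3: factoring the likelihood ratio.** Let $s=\sqrt{p/q}$ on $\{q>0\}$ and $s=0$ elsewhere. The absolutely continuous part of $\nu^P$ has density $F^2$ with respect to $\nu$, where $F$ is a constant times $\prod_is(x_i)$. Thus $F$ is symmetric, and
$$\int(F-1)^2d\nu\le t,\qquad\int_{B^c}(F-1)^2d\tilde\nu\le e^2t.$$

Let $Z_0$ be the set of $z$ with $\mu\{x:(x,z)\in B\}\le1/4$. Then $\nu_Z(Z_0^c)\le4\beta\le1/2$. We can therefore choose $z_0\in Z_0$ with
$$\int1_{B^c}(x,z_0)\,(F(x,z_0)-1)^2\,\mu(dx)\le2e^2t.$$
Put $u(x)=F(x,z_0)$. By Chebyshev's inequality, $X_0=\{|u-1|\le8\sqrt t\}$ has $\mu(X_0)\ge1/2$. In particular $u$ is a positive multiple of $s$, so $F(x,z)=u(x)U(z)$ for some function $U$.

For $z\in Z_0$, the points $x\in X_0$ with $(x,z)\notin B$ have $\mu$-mass at least $1/4$. At these points $|U-1|\lesssim|F-1|+\sqrt t$. Squaring and integrating shows that
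$$A:=(U-1)1_{Z_0}\quad\text{satisfies}\quad\|A\|\lesssim\sqrt t .$$
Let $B'=B\cup(\mathcal X\times Z_0^c)$. Then $(\nu+\tilde\nu)(B')\le9\beta$, and $F=u(1+A)$ off $B'$.

**Step 4: duality.** Define $g(x)=\int(F-1)\,w\,1_{B'^c}\,d\nu_Z$, so that $\|g\|_{L^1(\mu)}\le\sqrt t$. For $f$ as in Step 2, symmetry of $F$ and (5) give
$$\int fg\,d\mu\le\frac1N\int(f+T)(F-1)\,d\nu+3\sqrt{t\beta}\le\sqrt t\Big(\|\Psi f\|+\frac{e\|f\|}{\sqrt N}\Big)+4\sqrt{t\beta}.\tag{6}$$
Consider the convex subset of $L^1(\mu)$
$$\mathcal K=\big\{c+\langle b,\psi(\cdot)\rangle+r:\ c\in\mathbb R,\ \|b\|\le\sqrt t,\ \|r\|_{L^2(\mu)}\le e\sqrt{t/N}\big\}.$$
By the Hahn–Banach theorem, the $L^1$ distance from $g$ to $\mathcal K$ is
$$\sup_{|f|\le1}\Big[\int fg\,d\mu-\sup_{h\in\mathcal K}\int fh\,d\mu\Big].$$
The inner supremum is infinite unless $f$ has mean zero, in which case it equals $\sqrt t(\|\Psi f\|+e\|f\|/\sqrt N)$. By (6), the distance is at most $4\sqrt{t\beta}$. So, $\mu$-almost everywhere,
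$$g=c+\langle b,\psi\rangle+r+r',\tag{7}$$
with $\|b\|\le\sqrt t$ and $\|r\|_{L^2(\mu)}^2+\|r'\|_{L^1(\mu)}\lesssim t/N$. Integrating (7) gives $|c|\lesssim\sqrt t$.

**Step 5: solving for $u$.** Put
$$m_A=\int(1+A)w\,d\nu_Z=m+\langle A,1\rangle+\langle A,\psi\rangle,$$
$$e_1=\int(1+A)w1_{B'}\,d\nu_Z,\qquad e_2=\int w1_{B'}\,d\nu_Z.$$
By Cauchy–Schwarz, $e_1$ and $e_2$ have $L^1(\mu)$ norm $\lesssim\sqrt\beta\lesssim t/N$. Step 3 gives $g=u(m_A-e_1)-(m-e_2)$. Define
$$v=\frac{m+c+\langle b,\psi\rangle}{m_A}.$$
Then $|v-1|\lesssim\sqrt t$ everywhere, and (7) becomes
$$(u-v)(m_A-e_1)=r+r'-e_2+ve_1 .$$
Let $d=|r|+|r'|+|e_1|+|e_2|$, so that $\int\min(d,1)^2d\mu\lesssim t/N$. Let $E$ be the union of $\{d>1/100\}$, $\{q=0\}$ and the $\mu$-null set where these identities fail. Off $E$ we have $m_A-e_1\ge1/10$, and so $|u-v|\lesssim d$. Consequently
$$\mu(E)+\int_{E^c}(u-v)^2d\mu\lesssim t/N.\tag{8}$$

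**Step 6: the exceptional set is also small under $P$.** Let $\mathcal E$ be the event that some record lies in $E$. Stability of $\nu$ gives $\nu(\mathcal E)\le N(e\mu(E)+\gamma)\lesssim t$. Hence
$$\nu^P(\mathcal E)\le2\nu(\mathcal E)+2H^2(\nu^P,\nu)\lesssim t,$$
and in particular $\nu^P(\mathcal E)\le1/2$.

The event that only the first record lies in $E$ has $\nu^P$-probability at most $\nu^P(\mathcal E)/N$, by exchangeability. Under $P\otimes\nu_Z^P$ it has probability at least $P(E)/2$. Stability of $\nu^P$ now gives $P(E)\lesssim t/N$.

Write $s=\omega u$. Since $\int s^2d\mu\le1$ and $u\ge1/2$ on $X_0$, we have $\omega^2\le8$. Splitting the integral over $E$ and $E^c$ and using (8),
$$\int\big(\sqrt p-\omega v\sqrt q\big)^2d\lambda\lesssim t/N .$$
The distribution proportional to $v^2\mu$ is therefore within squared Hellinger distance $\lesssim t/N$ of $P$.

**Step 7: $v^2$ is an exponential tilt.** Divide the numerator and denominator of $v$ by $m$, and use $1/m=1-\langle1,\xi\rangle$. With $c'=\langle A,1\rangle$,
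$$v=\frac{1+c}{1+c'}\cdot\frac{1+\langle b_1,\xi\rangle}{1+\langle b_2,\xi\rangle},\qquad b_1=\frac{b-c}{1+c},\quad b_2=\frac{A-c'}{1+c'}.$$
Both $b_i$ have norm $\lesssim\sqrt t$. The power series of the logarithm gives $\log(1+\langle b_i,\xi\rangle)=\langle a_i,\phi_\infty\rangle$, where
$$a_i=\bigoplus_{j\ge1}\frac{(-1)^{j+1}}{j}(100\epsilon\, b_i)^{\otimes j},\qquad\|a_i\|\lesssim\epsilon\sqrt t.$$
So $v^2\propto e^{\langle a,\phi_\infty\rangle}$ with $a=2(a_1-a_2)$. Replace $\phi_\infty$ by $\phi$ and $a$ by its projection. By (3), this moves the tilted distribution by $\lesssim\|a\|/\sqrt N$ in Hellinger distance. Hence $NH^2(P,\mu_a)+\|a\|^2/\epsilon^2\lesssim t$. ∎

**Proof of the theorem.** Apply a hidden uniform permutation to the records before running the mechanism, and follow $R$ by a uniform permutation. This preserves privacy and the law of $O$, and does not increase $\eta_P$. We may therefore assume that the mechanism is symmetric.

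Let $P_1,P_2,\dots$ be dense in $\mathcal P$ and put $\lambda=\sum_i2^{-i}P_i$. Let $\Lambda_o$ be an exchangeable version of the conditional law of $X$ given $O=o$ when $X\sim\lambda^N$. By Bayes' rule, the conditional law when $X\sim P_i^N$ is the measure $\nu_o^{P_i}$ built from $\Lambda_o$.

Let $\gamma_i(o)$ be the least $\gamma$ for which $\nu_o^{P_i}$ is $\gamma$-stable. We claim that $\mathbb E_{P_i}\gamma_i(O)\le2\delta$. Let $M$ denote the mechanism, and let $\tilde X$ be $X$ with its first record redrawn from $P_i$. By privacy, $(X,M(X))$ and $(X,M(\tilde X))$ are $(\epsilon,\delta)$-close. The second pair has the law of $(\tilde X,M(X))$. Thus $(X,O)$ and $(\tilde X,O)$ are $(\epsilon,\delta)$-close.

These pairs have the same $O$-marginal, and their conditional laws are the two measures in the definition of stability. In each direction, the divergence $\int(d\nu-e^\epsilon d\nu')_+$ between the joint laws is the average of the conditional divergences. Adding the two directions proves the claim.

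Define
$$t_i(o)=H^2\big(\nu_o^{P_i},R(\cdot\mid o)\big)+N\sqrt{\gamma_i(o)/\epsilon},$$
with $t_i(o)=\infty$ when $\nu_o^{P_i}$ is undefined. Then $\mathbb E_{P_i}t_i(O)\le2\eta_{P_i}+N\sqrt{2\delta/\epsilon}$.

Let $j$ be the first index with $t_j(o)\le\inf_it_i(o)+1/N$, and let $C(o)$ be the chart of Lemma C.1 for $\mu=P_j$. If every $t_i(o)$ is infinite, use any chart. The lemma and the triangle inequality give, for every $i$,
$$\ell_{N,1/\epsilon}(P_i,C(o))\lesssim t_i(o)+t_j(o)\le2t_i(o)+1/N.$$
Taking expectations proves the theorem for each $P_i$. For fixed $N$ both sides are continuous in $P$, so it holds on all of $\mathcal P$.

The chart can be chosen measurably in $o$. On a standard Borel space the densities of kernels have jointly measurable versions, and Gram–Schmidt applied to a countable generating algebra gives measurable orthonormal bases. ∎

## D PROOF OF THEOREM 4.1

Theorem 4.3 shows that (a) implies (b), because $N\sqrt{N^{-3}\sigma_N}\to0$. The last assertion follows from the conversion in Sec. 2.2, since faithful copies are sufficient. To prove that (b) implies (c), we need two lemmas.

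**Lemma D.1 (Merging).** *Fix $n,\sigma$ and $\tau<1$. From three charts one can construct a chart $C$ such that $\ell_{n,\sigma}(P,C)\lesssim\tau$ for every $P\in\mathcal P$ whose cost is below $\tau$ in at least two of the three.*

*Proof.* These $P$ form a relatively open subset of $\mathcal P$, which we may assume is nonempty. Let $P_0$ be its first element in a fixed dense sequence, and take $C=(P_0,(\phi_1,\phi_2,\phi_3)/\sqrt3)$.

Any such $P$ shares with $P_0$ a chart $(\mu,\phi_i)$ in which both have cost below $\tau$. Let $a,a_0$ be their parameters, which have norm at most $1$. For $f=\langle a-a_0,\phi_i\rangle$ we have $(\mu_{a_0})^f=\mu_a$. By (3), $H(P,P_0^f)\lesssim\sqrt{\tau/n}$. The parameter of $P_0^f$ in $C$ has norm $\sqrt3\|a-a_0\|\lesssim\sqrt\tau/\sigma$. ∎

**Lemma D.2 (Thinning).** *Let $k\ge1$ be an integer. Run Algorithm 1 on $kn$ records from $P$ with noise $\sigma\sqrt k$, and keep the first $n$ synthetic records. Their law is within $8\sqrt{\ell_{n,\sigma}(P,C)}$ of $P^n$ in total variation.*

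*Proof.* Assume that the cost $\tau$ is below $1$ and is attained at $a$. Put $Q=\mu_a$, $H=H(P,Q)$ and $E=\{p>4q\}$. Then $P(E)\le4H^2$.

For the analysis, form $X'$ from $X$ by replacing each record in $E$ by a fresh draw from $Q$. Its records are i.i.d. from a law $P'$ with
$$\mathrm{KL}(P'\|Q)\le\chi^2(P'\|Q)=\mathrm{Var}_Q\Big(\frac pq1_{E^c}\Big)\le\int_{E^c}\frac{(p-q)^2}q+Q(E)\le9H^2 .$$
The number $L$ of replaced records is binomial with mean at most $4k\tau$, and $\|S(X)-S(X')\|\le2L$.

Take $J_a$ from Sec. B, with $kn$ records and noise $\sigma\sqrt k$. The chain rule and convexity give
$$\mathrm{KL}\big(\mathrm{law}(O,X')\,\|\,J_a\big)\le9knH^2+k\sigma^2\|a\|^2+\frac{4\,\mathbb EL^2}{k\sigma^2}\le89k\tau.$$
Under $J_a$ the accepted dataset has law $Q^{kn}$. By data processing, $\mathrm{KL}(\mathrm{law}(Y)\|Q^{kn})\le89k\tau$.

The dataset $Y$ is exchangeable, and divergence from a product measure is superadditive over blocks. So its first $n$ records have divergence at most $89\tau$ from $Q^n$. Pinsker's inequality and $\mathrm{TV}(Q^n,P^n)\le\sqrt\tau$ finish the proof. ∎

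**Parameters.** Tripling $(\sigma_n)$ preserves both admissibility and LKE. We rename the tripled sequence $(\sigma_n)$ and construct a $(3/\sigma_N)$-GDP mechanism.

Fix an integer $K$ with $K^{1-2\kappa}\ge6$ and a large constant $n_0$. Put $n_j=K^jn_0$, and let $J$ be the largest index with $n_J\le N/K^2$. For $n_0\le n\le n'\le K^3n$, admissibility gives $\ell_{n',\sigma_{n'}}\le K^3\ell_{n,\sigma_n}$. Together with (4) and Lemma D.1, this has the following consequence.

$(*)$ Apply $\hat C_n$ to three independent samples, each with law within $\zeta$ of $P^n$, and merge the charts with parameters $(n',\sigma_{n'},K^3\tau_n)$. Except with probability $3(\zeta+\tau_n)^2$, the merged chart has $\ell_{n',\sigma_{n'}}(P,C)\lesssim K^3\tau_n$.

We now define generators $\mathcal G_0,\dots,\mathcal G_J$. The generator $\mathcal G_j$ reads $m_j$ real records and outputs $n_j$ synthetic records, whose law is within $\zeta_j$ of $P^{n_j}$.

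**The base generator.** Let $P_1,\dots,P_L$ be a total variation $\xi$-net of $\mathcal P$, where $\xi=1/(200n_0)$. Put $A_{il}=\{p_i>p_l\}$. Release $S+\sigma_NG$ for the features $\phi=(1_{A_{il}})_{i,l}/L$, using $m_0=\lceil M\sigma_N^2\rceil$ records. For a large constant $M$ depending on $L$ and $\xi$, this estimates all $P(A_{il})$ with a maximum error $\Delta$ satisfying $\mathbb E\Delta\le\xi$.

The net point $\hat P$ that best matches these estimates in maximum norm satisfies $\mathrm{TV}(\hat P,P)\le3\xi+2\Delta$. This is the minimum distance bound [9, 19]. Output $n_0$ draws from $\hat P$. We can then take $\zeta_0=5\xi n_0=1/40$.

**The recursion.** The generator $\mathcal G_j$ runs three copies of $\mathcal G_{j-1}$ on disjoint records and applies $(*)$ with $n'=n_j$. It then applies Lemma D.2 to fresh records, with $n=n_j$, $\sigma=\sigma_{n_j}$ and $k_j=\lceil\sigma_N^2/\sigma_{n_j}^2\rceil$. The noise in this release is at least $\sigma_N$, and we can take
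$$\zeta_j=3(\zeta_{j-1}+\tau_{n_{j-1}})^2+O\big(\sqrt{K^3\tau_{n_{j-1}}}\big).$$
If $\zeta_{j-1}\le1/20$, the right side is at most $\zeta_{j-1}/2+\omega_j$. Here $\omega_j\to0$, and $\omega_j\le1/40$ for all $j$ once $n_0$ is large. By induction, $\zeta_j\le1/20$ and $\zeta_j\to0$. These bounds depend on neither $P$ nor $N$.

**The number of records.** Admissibility gives
$$k_jn_j\le2N(n_j/N)^{1-2\kappa}\le6^{-(J-j)}N/18.$$
Also $m_0=O(N^{2\kappa})$ and $3^J\le2^{-J}N^{1-2\kappa}$. Therefore
$$m_J=3^Jm_0+\sum_{j=1}^J3^{J-j}k_jn_j\le N/9+o(N).$$
For large $N$, three copies of $\mathcal G_J$ fit inside $X^{(2)}$. Line 2 of Algorithm 2 runs them and applies $(*)$ with $n'=N\le K^3n_J$. The resulting chart is independent of $X^{(1)}$ and satisfies $\sup_P\mathbb E\,\ell_{N,\sigma_N}(P,C)\to0$.

**Privacy.** Every access to the data is a release $\sum_{i\in I}\phi(x_i)+sG$ with $s\ge\sigma_N$. The index set $I$ is fixed in advance, and $\phi$ depends only on earlier releases and public randomness. Each record belongs to at most two of the index sets. By adaptive composition, the whole transcript is $(2\sqrt2/\sigma_N)$-GDP.

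**Faithfulness.** Let $T_1$ be the Markov kernel on $\mathcal X^N$ that replaces the first half of a dataset as in lines 2–3. Let $T_2$ replace the second half as in line 4. On an input from $P^N$, each kernel uses a chart that is independent of the half being replaced, and whose expected cost tends to zero uniformly in $P$.

Condition on the other half and on the chart. Theorem 4.2 then shows that $P^N(dx)T_i(x,dx')$ is within $o(1)$ of $P^N(dx')T_i(x',dx)$. Writing $\approx$ for total variation distance $o(1)$ uniformly in $P$, we obtain
$$\begin{aligned}P^N(dx)\,T_1(x,dx')\,T_2(x',dy)&\approx P^N(dx')\,T_1(x',dx)\,T_2(x',dy)\\&\approx P^N(dy)\,T_2(y,dx')\,T_1(x',dx).\end{aligned}$$
Thus $Y$ is asymptotically faithful, with $R$ given by $T_2$ followed by $T_1$. ∎

## E PROOFS FOR SECTION 6

**Proof of Corollary 6.1.** Since (a) implies (b), assume (b). Let $n=\lfloor N/2\rfloor$ and compute $\hat C_n$ from $n$ records. By (4), with probability at least $1-\tau_n$ there is an $a$ with $nH^2(P,\mu_a)\le\tau_n$ and $\|a\|\le r:=\sqrt{\tau_n}/\sigma_n$. Condition on such a chart.

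Let $\hat m$ be the mean of $\phi$ over $n$ further records, and put $m(a)=\int\phi\,d\mu_a$. Take the minimum MMD estimator [12], namely the $\hat a$ that minimizes $\|m(\hat a)-\hat m\|$ subject to $\|\hat a\|\le r$. Bounding $H^2$ by the symmetrized Kullback–Leibler divergence,
$$H^2(\mu_a,\mu_{\hat a})\le\langle a-\hat a,\,m(a)-m(\hat a)\rangle\le4r\|m(a)-\hat m\|.$$
We have $\mathbb E\|m(a)-\hat m\|\le2\,\mathrm{TV}(P,\mu_a)+n^{-1/2}\le3n^{-1/2}$. Since $\sigma_n=o(\sqrt n)$,
$$\mathbb EH^2(P,\mu_{\hat a})\lesssim\frac{\tau_n}n+\frac{\sqrt{\tau_n}}{\sigma_n\sqrt n}=o\Big(\frac1{\sigma_N\sqrt N}\Big).\qquad∎$$

**Proof of Corollary 6.2.** Assume (2). A doubling model has finitely valued estimators $\hat P\in\mathcal P$ with $\sup_{n,P}\mathbb E\,nH^2(\hat P,P)<\infty$ [6, 17]. Fix $r,\zeta>0$. Choose points $P_1,\dots,P_L$ in the ball $\{P:nH^2(P,\hat P)\le r\}$ that cover it to squared distance $\zeta/n$. By doubling, $L$ can be taken independent of $n$ and $\hat P$.

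Let $f_j$ be $\log(p_j/\hat p)$ clipped to $[-\gamma/\sigma_n,\gamma/\sigma_n]$. Use the chart with base $\hat P$ and features $\sigma_n(f_j)_{j\le L}/(\gamma\sqrt L)$. The function $e^{f_j/2}\sqrt{\hat p}$ equals $\sqrt{p_j}$ where no clipping occurs, and lies between $\sqrt{\hat p}$ and $\sqrt{p_j}$ elsewhere. By (2), $nH^2(P_j,\hat P^{f_j})\to0$ uniformly. The expected cost is therefore $O(1/r+\zeta+\gamma^2L)+o(1)$. Choose $r$ large, then $\zeta$ and $\gamma$ small, and diagonalize.

Conversely, assume $\mathrm{LKE}(\sigma)$ and let $nH^2(P,P')\le r$. For large $n$, $\mathrm{TV}(P^n,P'^n)$ is bounded away from $1$. By (4), some chart then gives both distributions cost below $\tau_n$. Let $q,q'$ be the approximating densities in that chart. Then $\sqrt{q'}=w\sqrt q$ with $|w-1|\lesssim\sqrt{\tau_n}/\sigma_n$, and
$$|\sqrt{p'}-\sqrt p|\le|\sqrt{p'}-\sqrt{q'}|+w|\sqrt q-\sqrt p|+|w-1|\sqrt p.$$
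We may assume $\gamma\le1$. On the domain of integration in (2), the left side is $\gtrsim\gamma\sqrt p/\sigma_n$, so it absorbs the last term for large $n$. The expression in (2) is therefore $\lesssim\tau_n$. ∎

**Proof of Proposition 6.3.** Let $J=\lceil(\omega_nn)^{1/(2\alpha)}\rceil$, where $\omega_n\to\infty$ slowly. A density with frequency above $J$ is within $o(n^{-1/2})$ of the uniform density in sup norm, so we may approximate it by the uniform density. By Hoeffding's inequality, the first $J$ empirical cosine coefficients are all accurate to $O(\sqrt{\log n/n})$ with probability tending to one. Choose $\hat p\in\mathcal P_\alpha$ of frequency at most $J$ that matches them to this accuracy. Since $p-\hat p$ has at most two frequencies, $\|p-\hat p\|_\infty=O(\sqrt{\log n/n})$.

For the sufficient condition, use the base $\hat P$ and the features $(\cos2\pi jx)_{j\le J}/(2\sqrt J\hat p(x))$. For frequencies up to $J$, we have $p=\hat p\,(1+\langle a,\phi\rangle)$ with $\|a\|^2=O(J\log n/n)$. By (3), replacing $1+\langle a,\phi\rangle$ by $e^{\langle a,\phi\rangle}$ costs $O(\log n/n)$ in Hellinger distance. The cost in this chart is thus $o(1)+O(\sigma_n^2J\log n/n)$, which tends to zero if $\omega_n$ grows slowly enough.

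For the necessary condition, let $J=\lfloor n^{1/(2\alpha)}\rfloor$. Let $P_0$ be uniform, and for $j\le J$ let $P_j$ have frequency $j$ and amplitude $1/(2\sqrt n)$. The divergences $\chi^2(P_0^n\|P_j^n)$ are uniformly bounded. By (4) and Cauchy–Schwarz, under $P_0^n$ each $P_j$ has cost below $\tau_n$ with probability $1-O(\sqrt{\tau_n})$. Hence some chart gives cost below $\tau_n$ to $P_0$ and to at least $J/2$ of the $P_j$.

As in Lemma D.1, each such $P_j$ is within Hellinger distance $O(\sqrt{\tau_n/n})$ of the density proportional to $e^{\langle b_j,\phi\rangle}$, for some $\|b_j\|\le2\sqrt{\tau_n}/\sigma_n$. Comparing cosine coefficients gives
$$\int_0^1\cos(2\pi jx)\,e^{\langle b_j,\phi(x)\rangle}dx\gtrsim n^{-1/2}.$$
Let $\Phi(v)=\bigoplus_{k\ge1}v^{\otimes k}/\sqrt{k!}$, so that $e^{\langle b,v\rangle}-1=\langle\Phi(b),\Phi(v)\rangle$. By Cauchy–Schwarz,
$$\frac1n\lesssim\frac{\tau_n}{\sigma_n^2}\Big\|\int_0^1\cos(2\pi jx)\,\Phi(\phi(x))\,dx\Big\|^2 .$$
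Sum over these $j$ and apply Bessel's inequality, using $\|\Phi(\phi)\|^2\le e-1$. This gives $\sigma_n^2\lesssim\tau_n\,n/J=o(n^{2\kappa_\alpha})$. ∎
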